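# Maximum flow under proportional delay constraint on a path: two delay bounds make it strongly NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Maximum Flow under Delay Constraint problem, each connection has a prescribed path, the delay of a link is proportional to its load, and a connection must meet its delay bound only if it carries flow. Bonami, Mazauric and Vaxès proved NP-hardness on trees with capacities and individual delay bounds, and asked for the complexity on a path. We answer this question for networks without capacities.

With one common bound, the problem reduces to convex quadratic programming. We first prove that on a path it becomes strongly NP-hard with two distinct bounds (which depend on the instance), even when all links are identical. We then show that, under the Exponential Time Hypothesis, no algorithm computes a $(1+\varepsilon)$-approximation for these instances $I$ in time $f(\chi)(|I|/\varepsilon)^{o(\chi)}$, where $\chi$ is the largest number of connections on a link. The exponent $O(\chi)$ is achievable. With arbitrary bounds and link coefficients, the problem on a path is NP-hard for $\chi\le4$, but polynomial when all connections share a link.

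**Keywords:** Maximum flow, on-off delay constraints, strong NP-hardness, approximation scheme, Exponential Time Hypothesis, bounded treewidth.

## 1 Introduction

Fractional multicommodity flows can be optimized by linear programming. End to end delay guarantees change this, because a guarantee applies only to the paths that are used. Ben-Ameur and Ouorou [3] proved weak NP-hardness for a routing problem with such constraints. Correa, Schulz and Stier-Moses [6] proved that minimizing the maximum delay is NP-hard for affine delays. Recently, Ben-Ameur, Beraud-Sudreau, Kerivin and Martin [2] obtained strong NP-hardness for concurrent flows with M/M/1 delays. These reductions exploit a choice between routes.

Bonami, Mazauric and Vaxès [4] studied throughput maximization with proportional delays. They gave an approximation scheme for instances in which, among other conditions, the intersection graph of the paths has bounded treewidth. They state this scheme for individual delay bounds as well as for a common one. Their lower bound, a reduction from Partition, holds on trees and uses both capacities and individual bounds. Their open questions include:

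- the complexity on a path;
- the complexity on a path when all connections share a link;
- the existence of an exact polynomial algorithm for bounded treewidth.

In this paper, we answer these three questions in the absence of capacities, and we determine the best exponent in the running time of an approximation scheme on a path. To our knowledge, no hardness result was known on a path.

Section 1.1 defines the problem, Section 1.2 gives an example, and Section 1.3 collects two basic facts. Our results are listed in Section 1.4.

### 1.1 Problem formulation and model

An instance $I$ consists of a graph $G=(V,E)$ with coefficients $\alpha_e>0$, and $m$ connections. Connection $j$ has a path $P_j$ with at least one edge and a bound $\lambda_j>0$. All data are rational, there are no capacities, and $|I|$ denotes the encoding length.

Let $B=(\beta_{i,j})$, where $\beta_{i,j}=\sum_{e\in E(P_i)\cap E(P_j)}\alpha_e$. This is a Gram matrix. Under a flow $x\ge0$, connection $j$ has delay $(Bx)_j$, and it is *active* if $x_j>0$. Writing $|x|=\sum_jx_j$, the Maximum Flow under Delay Constraint problem is

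$$
\mathrm{OPT}=\max\{\,|x| \;:\; x\ge0,\ (Bx)_j\le\lambda_j\text{ for every active }j\,\}.
$$

Flows satisfying these constraints are *admissible*. The decision version is in NP: guess the active set and solve a linear program.

Let $\chi$ be the largest number of connections that use one edge. When $G$ is a path, the intersection graph $H$ of the paths $P_j$ is an interval graph, and $tw(H)=\chi-1$. Let $x_{max}$ and $x_{min}$ be the largest and smallest of the numbers $\lambda_j/\beta_{j,j}$. On a path, the scheme of [4, Corollary 4] assumes that $\chi$ and $x_{max}/x_{min}$ are bounded.

### 1.2 Example

Let $G$ be a path with edges $e_1,\dots,e_4$ of coefficient 1. Take $P_1=e_1e_2$ with $\lambda_1=3$, and $P_2=e_1e_2e_3$ with $\lambda_2=5$. If $P_1$ is active, then $x_1+x_2\le3/2$. The optimum is therefore $(0,5/3)$, and it uses the longer path.

Now add $P_3=e_3e_4$ with $\lambda_3=3$. Without $P_1$ the value is at most $11/5$, whereas $(3/2,0,3/2)$ is admissible. So the choice between a short strict connection and a long tolerant one depends on the rest of the instance. Our reductions are built from such choices.

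### 1.3 Preliminaries

The following is the part of [4, Lemma 1] that remains true with individual bounds.

**Lemma 1** *If $j\ne k$ are both active and $E(P_k)\subseteq E(P_j)$, then moving the flow of $j$ to $k$ preserves the value, increases no delay, and shrinks the active set.*

*Proof.* No edge load increases, and $k$ was already active. □

The next fact is the classical optimality of equilibria for homogeneous delays [1, 7]. We include it for comparison and claim no novelty for it.

**Lemma 2** *If all bounds are equal, the problem is polynomial on every graph.*

*Proof.* Scale the bounds to 1. Let $x^*$ minimize the convex function $q(x)=x^TBx-2|x|$ over $x\ge0$. It can be found in polynomial time [12]. The optimality conditions give $(Bx^*)_j=1$ for active $j$, so $x^*$ is admissible and $q(x^*)=-|x^*|$. Every admissible $x$ satisfies $x^TBx\le|x|$. Hence $-|x|\ge q(x)\ge-|x^*|$. □

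### 1.4 Contributions

- In Section 2, we show that flows on a path can simulate an energy minimization problem on a two-dimensional grid. This is the main step.

- In Section 3, we prove strong NP-hardness on a path with unit coefficients, two delay bounds and $x_{max}/x_{min}\le2$. The same reduction excludes approximation schemes with running time $f(\chi)(|I|/\varepsilon)^{o(\chi)}$ under the Exponential Time Hypothesis (ETH).

- In Section 4, we prove NP-hardness on a path with $tw(H)\le3$, for arbitrary coefficients and bounds.

- In Section 5, we give a scheme on paths with the matching exponent $O(\chi)$. We also give an exact polynomial algorithm when $G$ is a path and all connections share an edge.

## 2 Simulating a grid when G is a path

We first introduce an auxiliary problem.

**Definition 1** *An instance of Layered Energy has integers $N\ge1$ and $K\ge2$, and positive integer weights $w_0,\dots,w_N$. Each* site *$s=(n,i)$, with $1\le n\le N$ and $1\le i\le K-1$, has a set $D_s$ of one or two integers and a cost function $V_s:D_s\to\mathbb Q$.*

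*A* configuration *is a real array $(\varphi_{n,i})$, with $0\le n\le N$ and $0\le i\le K$, such that $\varphi_{n,0}=\varphi_{n,K}=0$ and every* jump *$c_s=\varphi_{n,i}-\varphi_{n-1,i}$ belongs to $D_s$. Its energy is*

$$
\mathcal E(\varphi)=\sum_{n=0}^Nw_n\sum_{i=1}^K(\varphi_{n,i}-\varphi_{n,i-1})^2+\sum_sV_s(c_s).
$$

*The minimum energy is denoted by $\mathcal E^*$.*

We call $n$ the layer, $i$ the column, and the first sum the *quadratic part*. Let $U\ge2$ be an integer that bounds $N$, $K$, the weights, and the absolute values of all jumps and costs. We write $O^*(t)$ for a number, vector or matrix whose entries are at most $U^{O(1)}t$ in absolute value, with an absolute constant in the exponent. All dimensions are $O^*(1)$, so this also bounds norms.

Place the layers one after another on the segment $[0,(N+1)K]$, and let $w(t)=w_n$ on $(nK,(n+1)K)$. Consider the intervals $I_p=[p,p+K]$ for $p=0,\dots,NK$.

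- The interval $I_{nK}$ covers layer $n$. We call it a *carrier*.
- The interval $I_{(n-1)K+i}$ joins column $i$ of layer $n-1$ to column $i$ of layer $n$. We identify its index with the site $(n,i)$.

Jump vectors are extended by zero on carriers. Set $A_{p,q}=\int_{I_p\cap I_q}dt/w(t)$. The next lemma is a form of Dirichlet's principle.

**Lemma 3** *The matrix $A$ is positive definite and $A^{-1}=O^*(1)$. Among the arrays with zero boundary columns and jump vector $c$, the minimum of the quadratic part is $c^TA^{-1}c$.*

*Proof.* For a real vector $x$, let $f_p$ be the value of $\sum_qx_q\mathbf 1_{I_q}$ on $(p,p+1)$. Then $x_p=f_p-f_{p-1}+x_{p-K}$, where terms of negative index are zero. Hence $|x_p|\le2(N+1)\max_q|f_q|$. Since $x^TAx\ge\max_qf_q^2/U$, the first claim follows.

Given an array, interpolate the values $\varphi(nK+i)=\varphi_{n,i}$ linearly and put $f=w\varphi'$. For the inner product $\langle f,f'\rangle=\int ff'/w$, the quadratic part is $\langle f,f\rangle$, and $\langle f,\mathbf 1_{I_p}\rangle=c_p$ for every $p$. Conversely, every $f$ that is constant on the unit cells and satisfies these equations comes from such an array, because the carrier equations give the boundary conditions. The solution of least norm is $\sum_p(A^{-1}c)_p\mathbf 1_{I_p}$, and its squared norm is $c^TA^{-1}c$. □

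We now replace the intervals by connections. Carriers will support a large flow, and each site about one unit. A site with two possible jumps receives two nested connections. The longer one has a larger bound, but it slightly disturbs a carrier. We make these two effects cancel to first order, and the remaining term is the energy.

**Lemma 4** *Given an instance of Layered Energy, a bound $U$ as above and a rational $\mathcal E_0$ with $|\mathcal E_0|\le U$, one can compute in polynomial time a flow instance on a path and rationals $F,\varepsilon>0$ with the following properties.*

1. *If $\mathcal E^*\le\mathcal E_0$, then $\mathrm{OPT}>(1+\varepsilon)F$. If $\mathcal E^*\ge\mathcal E_0+1/U$, then $\mathrm{OPT}<F$.*
2. *The coefficients and bounds are integers. They and $1/\varepsilon$ are at most $U^{O(1)}$.*
3. *We have $\chi\le2K$. For some integer $\lambda$, every bound equals $\lambda$ or $\lambda+\max D_s-\min D_s$ for some site $s$.*
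4. *If all weights are 1, then $x_{max}/x_{min}\le2$.*

*Proof.* By Lemma 3, $\mathcal E^*$ is the minimum over jump vectors $c$ of

$$
\mathcal E(c)=c^TA^{-1}c+\sum_sV_s(c_s).
$$

Translating $c$ by the vector $(\min D_s)_s$ changes the quadratic form by a linear function and a constant. We absorb the linear function into the costs, and all constants into $\mathcal E_0$. So we may assume that $D_s=\{0\}$ or $D_s=\{0,h_s\}$ with $h_s\ge1$, and that $V_s(0)=0$. The costs and $\mathcal E_0$ remain $O^*(1)$. We put $V_p=0$ on carriers.

*Construction.* Let $T=(2U)^C$, where $C$ is a sufficiently large absolute constant. The exponents hidden in $O^*$ below do not depend on $C$. Set $y_p=T^2w_n$ for the carrier of layer $n$, and $y_p=1$ for every site. Let $g=\sum_py_p\mathbf 1_{I_p}$. Off the integers,

$$
T^2w\le g\le T^2w+K.
$$

For each $p$, create a *short* connection $I_p$ with bound $K$. For each site with $D_p=\{0,h_p\}$, also create a *long* connection

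$$
\Big[p,\ p+K+\frac{h_p}{T^3}+\frac{V_p(h_p)}{2T^4}\Big]\qquad\text{with bound}\qquad K+\frac{2h_p}{T^3}.
$$

Its extension beyond $I_p$ has length between $1/(2T^3)$ and $1/2$, so the extensions are disjoint. The nodes of $G$ are the endpoints of all these intervals. The edge between consecutive nodes $t<t'$ has coefficient $\int_t^{t'}1/g$. An edge lies in one carrier, in at most $K-1$ site intervals, and in at most one extension. Thus $\chi\le1+2(K-1)+1=2K$.

*The flow associated with a jump vector.* A jump vector $c$ selects one connection $J_p$ for each $p$: the short one if $c_p=0$, and the long one otherwise. In this step and the next, $B$ and $\lambda$ denote the matrix and the vector of bounds of the selected connections. Put

$$
d^\pm_p=\frac{c_p}{T^3}\pm\frac{V_p(c_p)}{2T^4},\qquad \psi=K\mathbf 1+d^+.
$$

Then $J_p$ has length $\psi_p$, and $\lambda=\psi+d^-$. Since $B_{p,q}=\int_{J_p\cap J_q}1/g$, we have $T^2B=A+O^*(T^{-2})$. By Lemma 3, $B$ is positive definite, and

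$$
B=O^*(T^{-2}),\qquad B^{-1}=T^2A^{-1}+O^*(1). \tag{1}
$$

Let $\rho$ be the indicator function of the selected extensions. Only sites have extensions, so sending $y$ on the selected connections produces the load $g+\rho$. Hence

$$
By=\psi+r,\qquad\text{where } r_p=\int_{J_p}\rho/g=O^*(T^{-5}).
$$

It follows that

$$
B^{-1}\psi=y+O^*(T^{-3}). \tag{2}
$$

Moreover, $y^T\psi=K|y|+\sum_pd^+_p$ and $y^Tr=\int(g+\rho)\rho/g=\sum_pd^+_p+O^*(T^{-5})$. Therefore

$$
\psi^TB^{-1}\psi=y^T\psi-y^Tr+r^TB^{-1}r=K|y|+O^*(T^{-5}). \tag{3}
$$

Define $z=B^{-1}\lambda$ and $u=KB^{-1}\mathbf 1$. By (1) and (2), both equal $y+O^*(T^{-1})$, so all their coordinates are at least $1/2$. In particular, $z$ is admissible. Its value satisfies

$$
\begin{aligned}
K|z|&=(\psi-d^+)^TB^{-1}(\psi+d^-)\\
&=\psi^TB^{-1}\psi-(d^+-d^-)^TB^{-1}\psi-(d^+)^TB^{-1}d^-.
\end{aligned}
$$

The first term is given by (3). The second is $T^{-4}\sum_sV_s(c_s)+O^*(T^{-7})$ by (2). The third is $T^{-4}c^TA^{-1}c+O^*(T^{-5})$ by (1). Thus

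$$
K|z|=K|y|-T^{-4}\mathcal E(c)+O^*(T^{-5}). \tag{4}
$$

*No other flow is better.* Let $x$ be admissible. By Lemma 1, we may assume that no site has two active connections. Then $x$ is supported by the connections selected by some $c$. We show that $|x|\le|z|$ for this $c$.

If all selected connections are active, then $Bx\le\lambda$. Since $u\ge0$, we get $K|x|=u^TBx\le u^T\lambda=K|z|$.

Suppose instead that $x_p=0$ for some $p$. Admissibility gives $x^TB(x-z)=x^T(Bx-\lambda)\le0$. Writing $\|v\|_B^2=v^TBv$, we obtain

$$
K(|x|-|z|)=u^TB(x-z)\le(u-x)^TB(x-z)=\Big\|\frac{u-z}2\Big\|_B^2-\Big\|x-\frac{u+z}2\Big\|_B^2.
$$

The first squared norm is $O^*(T^{-4})$. Coordinate $p$ shows that the second is at least $1/(4\|B^{-1}\|)\ge T^{-2}U^{-O(1)}$. The difference is therefore negative.

Together with (4), this proves

$$
KT^4(|y|-\mathrm{OPT})=\mathcal E^*+O^*(T^{-1}). \tag{5}
$$

*Rounding.* Every coefficient is at least $T^{-6}$. Round each one up to a multiple of $T^{-13}$. This multiplies each coefficient by at most $1+T^{-7}$, so it divides OPT by at most the same factor. Since $\mathrm{OPT}=O^*(T^2)$, equation (5) remains true. For $C$ large, its error term is less than $1/(4U)$ in absolute value. Property 1 then holds with

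$$
F=|y|-\frac{\mathcal E_0+1/(2U)}{KT^4},\qquad \varepsilon=T^{-7}.
$$

Finally, multiply the coefficients by $T^{13}$ and the bounds by $T^3/2$, and rescale $F$ accordingly. This gives properties 2 and 3.

If all weights are 1, then before rounding every connection has bound $K+O^*(T^{-3})$ and total coefficient $T^{-2}(K+O^*(T^{-2}))$. This gives property 4. □

## 3 Hardness result for two delay bounds

Let $\mathcal C$ be the class of instances in which $G$ is a path, all $\alpha_e=1$, $x_{max}/x_{min}\le2$, and the bounds belong to $\{\lambda,\lambda+1\}$ for some integer $\lambda$.

**Theorem 1** *The Maximum Flow under Delay Constraint problem is strongly NP-hard on $\mathcal C$. Moreover, for any computable function $f$, no algorithm computes a $(1+\varepsilon)$-approximation for all $I\in\mathcal C$ and $\varepsilon>0$ in time*

1. *$(|I|/\varepsilon)^{O(1)}$, unless P = NP;*
2. *$f(\chi)(|I|/\varepsilon)^{O(1)}$, unless FPT = W[1];*
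3. *$f(\chi)(|I|/\varepsilon)^{o(\chi)}$, unless ETH fails.*

We reduce from Clique. Deciding whether a graph $\Gamma$ on $\nu$ vertices has a clique of size $k$ is NP-hard [11] and W[1]-hard in $k$. Under ETH, it cannot be done in time $f(k)\nu^{o(k)}$ [5].

We encode a clique by a Sidon set and a sum of piecewise linear functions. Froese, Grillo, Hertrich and Stargalla [10] use this device for zonotope problems, and related reductions for low-rank convex quadratic maximization appear in [8, 9]. Here the encoding has to fit the fixed quadratic form of Definition 1, with unit jumps.

**A system of differences.** Assume that $\Gamma$ has vertex set $\{1,\dots,\nu\}$, that it has an edge, and that $2\le k\le\nu$. Let $\sigma_v=v+2\nu v^2$. For $u\neq v$, the number $\sigma_v-\sigma_u$ determines $v-u$ and $v^2-u^2$, and hence the ordered pair $(u,v)$.

Put $K=k+1$ and $Z=\sigma_\nu$. For $1\le a<b\le K$, define sets of positive integers by

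$$
\begin{aligned}
S_{1,b}&=\{(b-1)Z+\sigma_v:1\le v\le\nu\},\\
S_{a,b}&=\{(b-a)Z+\sigma_v-\sigma_u:u\text{ and }v\text{ adjacent}\}\qquad(a\ge2).
\end{aligned}
$$

For $\xi\in\mathbb R^K$, let

$$
\Delta(\xi)=\sum_{a<b}\operatorname{dist}(\xi_b-\xi_a,S_{a,b})^2.
$$

**Lemma 5** *If $\Gamma$ has a $k$-clique, then $\Delta(\xi)=0$ for some $\xi$ with $\sum_i\xi_i=0$. Otherwise, $\Delta(\xi)\ge1/9$ for every $\xi$.*

*Proof.* Given a clique $v_2,\dots,v_K$, take $\xi_1=0$ and $\xi_b=(b-1)Z+\sigma_{v_b}$, and then translate $\xi$.

Conversely, suppose that $\Delta(\xi)<1/9$. Choose $t_{a,b}\in S_{a,b}$ at distance less than $1/3$ from $\xi_b-\xi_a$, and write $t_{1,b}=(b-1)Z+\sigma_{v_b}$. For $2\le a<b$, the integer $t_{1,b}-t_{1,a}-t_{a,b}$ has absolute value less than 1, so it is zero. Thus $\sigma_{v_b}-\sigma_{v_a}=\sigma_v-\sigma_u$ for some adjacent $u$ and $v$. This forces $(v_a,v_b)=(u,v)$. □

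**Items.** For each pair $a<b$, write $S_{a,b}=\{t_1<\dots<t_r\}$ and put $t_0=0$. For $\ell=1,\dots,r$, create an *item* $j$ of the pair $(a,b)$, with

$$
\omega_j=t_\ell-t_{\ell-1},\qquad\theta_j=t_\ell^2-t_{\ell-1}^2.
$$

The item with $\ell=1$ is *forced*. For every real $\tau$,

$$
\operatorname{dist}(\tau,S_{a,b})^2=\tau^2+\min_\pi\sum_{j\text{ of }(a,b)}\pi_j(\theta_j-2\omega_j\tau), \tag{6}
$$

where $\pi_j\in\{0,1\}$, and $\pi_j=1$ for the forced item. Indeed, $\theta_j-2\omega_j\tau=(\tau-t_\ell)^2-(\tau-t_{\ell-1})^2$ is negative exactly when $\tau>(t_{\ell-1}+t_\ell)/2$. So an initial segment of the items is optimal, and the sum telescopes.

**The instance of Layered Energy.** Number all items $1,\dots,M$, and set

$$
\Omega=\sum_j\omega_j,\qquad R=192K^2\Omega^3,\qquad W=(M+1)R+\Omega,\qquad\eta=K/W<1.
$$

The layers are $0,\dots,2M$. Even layers have weight $R$, and layer $2j-1$ has weight $\omega_j$. The total weight is $W$.

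Let $j$ be an item of the pair $(a,b)$. For $a\le i\le b-1$, set

$$
D_{(2j-1,i)}=\{0,1\},\qquad D_{(2j,i)}=\{0,-1\}.
$$

If $j$ is forced, use $\{1\}$ and $\{-1\}$ instead. All other sites have $D_s=\{0\}$. A jump of 1 at $(2j-1,a)$ costs $\eta\theta_j-\omega_j$, and a jump of 1 at $(2j-1,b-1)$ costs $-\omega_j$. These two costs are added if $a=b-1$. All other costs are zero.

**Lemma 6** *If $\Gamma$ has a $k$-clique, then $\mathcal E^*\le0$. Otherwise, $\mathcal E^*\ge\eta/9$.*

*Proof.* Call a configuration *level* if all its even layers coincide. Such a configuration is described by two sets of data:

- the increments $\zeta_i=\varphi_{0,i}-\varphi_{0,i-1}$, which are arbitrary reals with sum zero;
- the bits $\pi_{j,i}=\varphi_{2j-1,i}-\varphi_{0,i}$. For an item of the pair $(a,b)$, they vanish outside $a\le i\le b-1$. Inside this range they are arbitrary, except that they equal 1 for a forced item.

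Let $\mu_j$ be the number of indices $i$ with $a<i<b$ and $\pi_{j,i}\ne\pi_{j,i-1}$. Then

$$
\sum_{i=1}^K(\pi_{j,i}-\pi_{j,i-1})^2=\mu_j+\pi_{j,a}+\pi_{j,b-1}.
$$

Expanding the squares in the energy gives

$$
\mathcal E=W\sum_i\zeta_i^2+\sum_j\Big(\omega_j\mu_j+2\omega_j\sum_i\zeta_i(\pi_{j,i}-\pi_{j,i-1})+\eta\theta_j\pi_{j,a}\Big), \tag{7}
$$

where $(a,b)$ is the pair of item $j$.

Suppose that every $\mu_j$ is zero, so that item $j$ has a single bit $\pi_j$ on its range. Put $\zeta=\eta\xi$. Since $\sum_i\xi_i=0$, we have

$$
W\sum_i\zeta_i^2=\eta K\sum_i\xi_i^2=\eta\sum_{a<b}(\xi_b-\xi_a)^2.
$$

Hence (7) becomes

$$
\mathcal E=\eta\sum_{a<b}\Big((\xi_b-\xi_a)^2+\sum_{j\text{ of }(a,b)}\pi_j\big(\theta_j-2\omega_j(\xi_b-\xi_a)\big)\Big).
$$

By (6), the minimum over the bits is $\eta\Delta(\xi)$. In view of Lemma 5, it remains to show that every configuration with $\mathcal E<\eta/9$ is level and has all $\mu_j=0$.

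The costs sum to at least $-2\Omega$, so the quadratic part of such a configuration is less than $3\Omega$. Every increment in an even layer therefore has absolute value less than

$$
\sqrt{3\Omega/R}=1/(8K\Omega).
$$

Thus all entries of even layers have absolute value less than $1/8$. Entries in the same column differ by integers, so the configuration is level.

Moreover, $\sum_i|\zeta_i|<1/(8\Omega)$, and (7) gives $\mathcal E\ge\sum_j\omega_j\mu_j-1/4$. Since $\mathcal E<1/9$, every $\mu_j$ is zero. □

*Proof of Theorem 1.* All numbers above are bounded in absolute value by $\nu^{O(1)}$. Replace each layer $n$ by $w_n$ consecutive layers of weight 1, joined by sites with $D_s=\{0\}$ and zero cost. This preserves $\mathcal E^*$.

Apply Lemma 4 with $\mathcal E_0=0$ and a bound $U=\nu^{O(1)}$ that is at least $9/\eta$. Every two-element set $D_s$ consists of consecutive integers, so the delay bounds belong to $\{\lambda,\lambda+1\}$. Subdivide each edge $e$ into $\alpha_e$ edges of coefficient 1.

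We obtain in polynomial time an instance $I\in\mathcal C$ with $\chi\le2k+2$, such that $|I|$, $\lambda$ and $1/\varepsilon$ are at most $\nu^{O(1)}$. By Lemmas 4 and 6, a $(1+\varepsilon)$-approximate solution has value greater than $F$ if, and only if, $\Gamma$ has a $k$-clique. All the statements follow from the lower bounds for Clique. □

**Corollary 1** *Unless P = NP, the problem with individual bounds has no fully polynomial approximation scheme on paths, even without capacities and with $x_{max}/x_{min}\le2$.*

## 4 Hardness result for bounded treewidth

In Theorem 1, $\chi$ grows with $k$. With arbitrary bounds and coefficients written in binary, a constant $\chi$ is enough to exclude exact polynomial algorithms.

**Theorem 2** *The problem with individual bounds is NP-hard when $G$ is a path and $\chi\le4$, and hence when $tw(H)\le3$.*

*Proof.* We reduce from Partition [11]. Given positive integers $p_1,\dots,p_N$ with $N\ge2$ and sum $P$, it asks whether some signed sum $\sum_n\pm p_n$ is zero.

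Take $K=2$, $D_{(n,1)}=\{-p_n,p_n\}$ and zero costs. Let $w_0=w_N=2NP^2+1$, and let all other weights be 1. The energy is $2\sum_nw_n\varphi_{n,1}^2$.

If a signed sum is zero, use its terms as jumps, starting from $\varphi_{0,1}=0$. Then $\varphi_{N,1}=0$, and the energy is at most $2NP^2$. Otherwise, every configuration has $|\varphi_{N,1}-\varphi_{0,1}|\ge1$. Then $\varphi_{0,1}^2+\varphi_{N,1}^2\ge1/2$, and the energy is at least $2NP^2+1$.

Apply Lemma 4 with $\mathcal E_0=2NP^2$ and $U=2NP^2+1$. The resulting instance has polynomial encoding length and $\chi\le4$. □

The ratio $x_{max}/x_{min}$ is not bounded in this construction.

## 5 Algorithms when G is a path

We first check that the exponent in Theorem 1 is the right one. The argument follows the rounding and dynamic programming approach of [4]. We give it directly for paths and do not rely on the running time in [4, Lemma 4], because a delay constraint involves all neighbours of a node of $H$, and these need not lie in one bag.

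**Lemma 7** *If $G$ is a path and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation can be computed in time $(m/\varepsilon)^{O(\chi)}|I|^{O(1)}$, for arbitrary bounds.*

*Proof.* By Lemma 1, some optimal flow has no nested active paths. Its active connections can then be ordered so that both endpoints strictly increase. In any such sequence, if two paths share an edge, then they and all the paths between them have a common edge. So a path meets only the $\chi-1$ preceding and the $\chi-1$ following ones.

Every admissible $x$ satisfies $x_j\le x_{max}\le\mathrm{OPT}$. Round the optimal flow down to multiples of $\varepsilon x_{max}/(2m)$. It remains admissible and loses at most $\varepsilon\,\mathrm{OPT}/2$.

The rounded flow is a sequence of pairs (connection, amount), taken among $O(m^2/\varepsilon)$ possible pairs. Each constraint involves at most $2\chi-1$ consecutive terms. A dynamic program that remembers the last $2\chi-1$ terms finds the best admissible sequence. □

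The instances of Section 3 are long compared with their connections. The opposite case, singled out in [4], is easy even though it has $\chi=m$.

**Theorem 3** *If $G$ is a path and all connections share an edge, the problem is polynomial for arbitrary bounds.*

*Proof.* Fix a node of the common edge. Let $L_j$ and $R_j$ be the total coefficients of $P_j$ on its left and on its right. Then

$$
\beta_{i,j}=\min(L_i,L_j)+\min(R_i,R_j).
$$

Given $F>0$, let $t(F)$ be the least $t$ such that some flow of value $F$ satisfies $(Bx)_j\le\lambda_j+t$ for all active $j$. Admissibility is preserved by scaling down, so $\mathrm{OPT}\ge F$ if, and only if, $t(F)\le0$.

For a nonempty set $S$ of connections, consider the linear program that minimizes $t$ over flows of value $F$ supported in $S$, subject to $(Bx)_j\le\lambda_j+t$ for $j\in S$. Choose a smallest $S$ whose program has value $t(F)$, and an optimal vertex $(x,t)$. By minimality, every connection of $S$ is active. There are $|S|+1$ variables, so all $|S|$ delay constraints are tight at this vertex. By Lemma 1 and minimality, $S$ has no nested paths.

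We can thus number $S$ as a *chain* $1,\dots,r$, with $L$ strictly decreasing and $R$ strictly increasing. For any flow of value $F$ on a chain, put $X_\ell=x_1+\dots+x_\ell$. Then

$$
\begin{aligned}
(Bx)_{\ell+1}-(Bx)_\ell&=(R_{\ell+1}-R_\ell)(F-X_\ell)-(L_\ell-L_{\ell+1})X_\ell,\\
(Bx)_1&=(R_1+L_r)F+\sum_{\ell<r}(L_\ell-L_{\ell+1})X_\ell.
\end{aligned}
$$

Hence the numbers $(Bx)_\ell-\lambda_\ell$ are all equal exactly when $X_\ell=X(\ell,\ell+1)$ for every $\ell<r$, where

$$
X(i,j)=\frac{(R_j-R_i)F-\lambda_j+\lambda_i}{R_j-R_i+L_i-L_j}.
$$

It follows that $t(F)$ is the minimum of

$$
(R_1+L_r)F-\lambda_1+\sum_{\ell<r}(L_\ell-L_{\ell+1})X(\ell,\ell+1)
$$

over all chains with $0<X(1,2)<\dots<X(r-1,r)<F$, including chains of one connection. This is a shortest path problem in an acyclic graph whose nodes are ordered pairs of connections.

We can therefore test $\mathrm{OPT}\ge F$ in polynomial time, and produce an admissible flow of value $F$ when the answer is positive. Finally, OPT is the value of a linear program built from the input, so it has polynomial encoding length. Binary search followed by continued fractions determines it exactly [13]. □

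## 6 Future works

The following questions on paths are not settled by our results.

- The two bounds in Theorem 1 have a ratio that tends to 1. Is the problem NP-hard for a fixed pair of bounds, such as 1 and 2?
- Is it NP-hard with a common bound and with capacities? Lemma 2 does not apply in that case, and our reduction needs two bounds.
- Does Theorem 2 hold, for some constant $\chi$, with only two bounds or with $x_{max}/x_{min}$ bounded?
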